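# The Limits of Bounding Processes for the Anti-Ferromagnetic Potts Model at Large Degree

Claude

*Autonomous unpublished manuscript*

# Abstract

Coupling from the past is usually made practical by a bounding process, which keeps at each vertex a list of the colours that the vertex might have. We ask how far this method can be taken for the anti-ferromagnetic $q$-state Potts model with parameter $B$, when $q\ge3$ is fixed and the maximum degree $\Delta$ is large. The relevant quantity is $\lambda=(1-B)\Delta/q$, and the tree uniqueness threshold is $\lambda=1$.

We prove that the method stops strictly short of uniqueness, and that it comes within two per cent of it. There are explicit constants $\lambda_q<1$, with $\lambda_q<0.99$ for $q\ge1000$, such that for fixed $\lambda>\lambda_q$ every bounding process needs $e^{\Omega(n)}$ steps on $n$-vertex random regular graphs. This covers heat-bath updates of vertices or bounded blocks, in any order chosen in advance, with couplings that may depend on the whole history. Conversely, for every $q\ge3$ and fixed $\lambda<0.98$, we construct a bounding chain which samples perfectly on all graphs of maximum degree $\Delta$ in expected time $O(n\log n)$. For three colours the construction works for all $\lambda<\lambda_3$, so $\lambda_3$ is the exact threshold of the method.

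# 1 Introduction

Let $G=(V,E)$ be an $n$-vertex graph of maximum degree $\Delta$, and call a map $x:V\to[q]$ a colouring. For $B\in(0,1)$, the anti-ferromagnetic Potts model gives $x$ a probability $\mu_G(x)$ proportional to $B$ raised to the number of monochromatic edges. If $n_c(x,v)$ neighbours of $v$ have colour $c$, then the conditional probability of $c$ at $v$ is proportional to $B^{n_c(x,v)}$. The Glauber dynamics repeatedly resamples a random vertex from this conditional distribution. We measure the strength of the interaction by
$$\lambda=\frac{(1-B)\Delta}{q}.$$

Our starting point is the thesis [5], which samples exactly from $\mu_G$ when $q>(3-B)\Delta$. Its algorithm keeps a list of possible colours at each vertex, and gains its strength by letting the updates depend on both the time and the current lists. The thesis ends by asking how close sampling algorithms can come to the hardness threshold $\lambda=1$. It suggests that the random overlaps between lists should be most useful when there are fewer colours than neighbours. We determine, for fixed $q$ and large $\Delta$, what algorithms of this kind can achieve: exactly when $q=3$, and to within two per cent for every other $q$.

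## 1.1 Approximate Sampling

For $B\in(0,1)$, the model has a unique Gibbs measure on the $\Delta$-regular tree precisely when $\lambda\le1$. Uniqueness was shown for fixed $q\geq5$ and large $\Delta$ by Bencs, de Boer, Buys and Regts [2], and in general by Wu, Xu and Yang [18]. For $\lambda>1$ and even $q$, Galanis, Štefankovič and Vigoda [10] proved that the partition function cannot be approximated efficiently unless NP = RP. On the algorithmic side, Boban et al. [4] showed that the Glauber dynamics mixes in $O(n\log n)$ steps when $\lambda\le1-\delta$ and $\Delta$ is large in terms of $B$ and $\delta$. The value $\lambda=1$ is therefore the natural target for any sampling method.

## 1.2 Perfect Sampling

Coupling from the past [16] runs a chain from all initial states at once, and needs a way of detecting that the copies have met. Bounding chains, due to Huber [13] and Häggström and Nelander [12], provide one. Table 1 gives the known guarantees in terms of $\lambda$. Only its first row applies when $q<\Delta$.

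| source | regime | guarantee |
|---|---|---|
| Huber [13], as restated in [5] | $q\le\Delta$ | $B^\Delta>1-\frac1{\Delta q}$, which forces $\lambda<q^{-2}$ |
| the thesis [5] | $q>2\Delta$ | $\lambda<\frac{1-B}{3-B}$ |
| Bhandari and Chakraborty [3] | proper colourings | $\lambda<\frac13$ |
| Jain, Sah and Sawhney [14] | proper colourings | $\lambda\le\frac38-o(1)$ |
| Ding, Liu, Yin and Zhou [6] | proper colourings | $\lambda\le\frac25-o(1)$ |

Table 1: Guarantees for coupling from the past with bounding lists.

The closest earlier lower bound is that of Ding et al. [6]. For proper colourings with $q<2.5\Delta-1$, they exhibit a configuration of lists from which every update rule increases the expected total list size. This excludes bounding chains that contract from every configuration. It does not bound the running time of a chain that avoids such configurations, or that lets its lists grow for a while. Our lower bound concerns a different range of parameters. It bounds the running time itself, and it assumes no contraction, colour symmetry or Markov property.

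For two spins, the standard bounding chain succeeds under Dobrushin's condition (see [15]), which at large degree covers every $\lambda<1$. The obstruction found here therefore needs at least three colours. It is an obstruction to the list method only, and it does not apply to other exact samplers, such as those obtained from rapid mixing in [11].

## 1.3 Overview

Chapter 2 defines bounding processes and attaches a polytope, the core, to every distribution over lists. In Chapter 3 we find lower bounds on the core which reproduce themselves under every update, and show that on an expander they persist for exponentially long. In Chapter 4 we construct a shrinking sequence of cores and turn it into a sampler.

We call a $\Delta$-regular graph an *expander* if all its adjacency eigenvalues except the largest are at most $2\sqrt\Delta$ in absolute value. For fixed $\Delta\ge3$, a uniformly random $\Delta$-regular graph is an expander with probability tending to one [9]. The constants $\lambda_q$ are given by two explicit inequalities in Definition 9.

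**Theorem 1.** *The constants $\lambda_q$ satisfy $\sup_{q\ge3}\lambda_q<1$, and $\lambda_q<0.99$ for $q\ge1000$. Fix $q\ge3$, $\lambda>\lambda_q$ and an integer $k\ge1$. There are $c_0>0$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$ and $B=1-\lambda q/\Delta$, and let $G$ be a $\Delta$-regular expander on $n\ge k\Delta$ vertices. Then every bounding process on $G$ with block size $k$ (Definition 3) detects coupling within $T$ steps with probability at most $Te^{-c_0n}$.*

**Theorem 2.** *Suppose that $q\ge3$ and $0<\lambda<0.98$, or that $q=3$ and $0<\lambda<\lambda_3$. Let $\Delta\ge\Delta_0(q,\lambda)$ and $B\in[1-\lambda q/\Delta,1)$. There is a bounding chain for the Glauber dynamics which, on every $n$-vertex graph $G$ of maximum degree at most $\Delta$, detects coupling within $O(n\log n)$ steps with probability at least $\frac12$. It yields an exact sample from $\mu_G$ in expected time $O(n\log n)$.*

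As in [5], running times treat $q,\Delta,B$ as constants, and a uniform real number can be drawn and compared with a constant in unit time. A numerical evaluation, which is not used in any proof, gives $\lambda_3\approx0.998$.

# 2 Bounding Processes and Random Lists

In Section 2.1 we specify the class of algorithms under study. Section 2.2 describes the colour distributions that a random list can accommodate, and Section 2.3 introduces the large-degree form of the Glauber update.

## 2.1 Bounding Processes

A *list* is a non-empty subset of $[q]$. If $L$ assigns a list to each vertex, we write $x\in L$ when $x(v)\in L(v)$ for all $v$.

**Definition 3.** A *bounding process with block size $k$* consists of a filtration $(\mathcal F_t)_{t\ge0}$, an $\mathcal F_0$-measurable *schedule* $V_1,V_2,\dots\subseteq V$ with $|V_t|\le k$, adapted maps $\phi_t:[q]^V\to[q]^V$ and adapted lists $L_t$. We require $L_0(v)=[q]$ for all $v$ and, for $t\ge1$:

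1. for each $x\in L_{t-1}$, the law of $\phi_t(x)$ given $\mathcal F_{t-1}$ is $\mu_G$ conditioned to agree with $x$ outside $V_t$;
2. $\phi_t(x)\in L_t$ for each $x\in L_{t-1}$;
3. $L_t(v)=L_{t-1}(v)$ for $v\notin V_t$.

The process *detects coupling* at time $t$ if every list $L_t(v)$ is a singleton.

Condition 2 says that the update must be valid for every colouring allowed by the current lists. When coupling is detected, the map $\phi_t\circ\dots\circ\phi_1$ is constant. The schedule may be random and may depend on $G$, but it is drawn in advance, which ensures that this composition preserves $\mu_G$ (compare [5, Lemma 28] and [6, Remark 1.6]). The coupling used at time $t$ may depend on the entire graph and the entire history, at any computational cost. The algorithms of Table 1 all have this form with $k=1$.

## 2.2 The Core of a Random List

We scale colour distributions to have total mass $q$, so that the uniform distribution is the all-ones vector $\mathbf 1$. Let $H=\{p\in\mathbb R^q:\sum_cp_c=q\}$ and $p(S)=\sum_{c\in S}p_c$. Interiors are taken in $H$. Let $\Sigma_A$ be the set of non-negative $p\in H$ supported on $A$, and let $\Sigma=\Sigma_{[q]}$. Throughout, $S$ denotes a non-empty proper subset of $[q]$.

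**Definition 4.** A *list law* $\nu$ is a probability distribution on lists, and $\langle A\rangle$ is the point mass at $A$. We write
$$\nu^+(S)=q\sum_{A:\,A\cap S\ne\emptyset}\nu(A),\qquad K(\nu)=\sum_A\nu(A)\,\Sigma_A .$$
The Minkowski sum $K(\nu)$ is the *core* of $\nu$.

Thus $p\in K(\nu)$ when a colour with law $p/q$ can be obtained by drawing a list from $\nu$ and then selecting one of its members. The core is compact and convex, and it is a Lipschitz function of $\nu$ in the Hausdorff metric. We use the following weighted form of Hall's theorem.

**Lemma 5** (Artstein [1])**.** *For every list law, $K(\nu)=\{p\in H:p(S)\le\nu^+(S)\text{ for all }S\}$.*

The interior of the core is obtained by making all these inequalities strict.

## 2.3 The Limiting Update

For $\lambda>0$, define $F_\lambda:H\to\Sigma$ by
$$F_\lambda(p)_c=\frac{q\,e^{-\lambda p_c}}{\sum_de^{-\lambda p_d}}.$$
If $B=1-\lambda q/\Delta$ and $\Delta p_c/q$ neighbours of $v$ have colour $c$, then the conditional distribution at $v$ tends to $F_\lambda(p)/q$ as $\Delta\to\infty$. The same limit, acting on convex sets, underlies the uniqueness proof in [2]. Here the convex sets are constrained to be cores.

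The map $F_\lambda$ is a diffeomorphism from $H$ onto the interior of $\Sigma$. It fixes $\mathbf 1$, where its derivative is multiplication by $-\lambda$.

**Lemma 6.** *Let $K\subseteq H$ be convex with $\mathbf 1\in\operatorname{int}K$. If $F_{\lambda'}(K)\subseteq K'$ and $0<\lambda<\lambda'$, then $F_\lambda(K)\subseteq\operatorname{int}K'$.*

*Proof.* We have $F_\lambda(p)=F_{\lambda'}\big(\mathbf 1+\frac\lambda{\lambda'}(p-\mathbf 1)\big)$. For $p\in K$, the argument on the right lies in $\operatorname{int}K$, and $F_{\lambda'}$ is an open map. □

We also need a standard majorization inequality.

**Lemma 7.** *Suppose $z_1\le\dots\le z_r$, and $y_1+\dots+y_j\le z_1+\dots+z_j$ for all $j\le r$. Then $\sum_je^{-\lambda y_j}\ge\sum_je^{-\lambda z_j}$.*

*Proof.* By convexity, the difference is at least $\lambda\sum_je^{-\lambda z_j}(z_j-y_j)$. The weights $e^{-\lambda z_j}$ are positive and non-increasing, so summation by parts shows that this is non-negative. □

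# 3 An Exponential Lower Bound

To first order, $F_\lambda$ shrinks a small core by the factor $\lambda$, which suggests a threshold at $\lambda=1$. However, when one colour is made as common as the lists allow, the other colours can still be distributed unevenly. This increases the normalizing constant and makes the common colour even less likely at the next update. In Section 3.1 we show that this effect prevents cores from shrinking for some $\lambda<1$. In Section 3.2 we show that random fluctuations do not overcome it.

## 3.1 Traps

**Definition 8.** A *trap at $\lambda$* is a function $h$ with $|S|\le h(S)\le q$ for all $S$ and $h(\{c\})>1$ for all $c$, such that every list law with $\nu^+\ge h$ satisfies
$$\max_{p\in K(\nu)}F_\lambda(p)(S)>h(S)\qquad\text{for all }S.$$

Our traps are indexed by the region $\mathcal R=\{(a,m):0<a\le1,\ a\le m\le2a\}$. Let
$$h_{a,m}(S)=\begin{cases}1+m&|S|=1,\\ q-1+a&|S|=q-1,\\ |S|&\text{otherwise.}\end{cases}$$

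**Definition 9.** Put $s_j=\frac{2j-q}{q-2}$ for $1\le j\le q-1$, and put $\rho=a-\frac m{q-1}$. Define
$$m^*_3=\frac3{1+2e^{-3\lambda a/2}}-1,\qquad m^*_q=\frac{qe^{\lambda a}}{q-2+2\cosh\lambda a}-1\quad(q\ge4),$$
$$a^*_q=1-\frac q{1+e^{\lambda mq/(q-1)}\sum_{j=1}^{q-1}e^{\lambda\rho s_j}}\quad(q\ge3).$$
Then $\lambda_q$ is the infimum of those $\lambda>0$ for which some $(a,m)\in\mathcal R$ satisfies $m^*_q\ge m$ and $a^*_q\ge a$.

The points $s_j$ are equally spaced from $-1$ to $1$, and their mean square is $\frac q{3(q-2)}$. Also $\rho\ge0$ on $\mathcal R$.

**Lemma 10.** *For every $q\ge3$ and $\lambda>\lambda_q$, there is a trap at $\lambda$.*

*Proof.* Both $m_q^*$ and $a_q^*$ are strictly increasing in $\lambda$, so some $(a,m)\in\mathcal R$ has $m^*_q>m$ and $a^*_q>a$. We show that $h_{a,m}$ is a trap. Suppose $\nu^+\ge h_{a,m}$. Then $\mathbf 1\in K(\nu)$ by Lemma 5, and every colour $c$ satisfies
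$$\nu^+(\{c\})\ge1+m,\qquad q\,\nu(\{c\})\le1-a .$$

*Sets with $|S|\le q-2$.* Fix $c\in S$. Take a selection which realizes $\mathbf 1$, and whenever it chooses $c$ from a list of size at least two, choose another member instead. This lowers coordinate $c$ to at most $1-a$ and lowers no other coordinate. By convexity, there is therefore a point $p\in K(\nu)$ with $p_c=1-a$ and $p_d\ge1$ for all $d\ne c$.

This point has $p(S)\le|S|$. The inequality $e^u\ge1+u$, which is strict for $u\ne0$, gives $\sum_{d\in S}e^{-\lambda(p_d-1)}>|S|$. The corresponding sum over $d\notin S$ is at most $q-|S|$. Hence $F_\lambda(p)(S)>|S|$, as required when $|S|\ge2$.

Now let $S=\{c\}$. The numbers $p_d-1$ with $d\ne c$ are non-negative and sum to $a$, so convexity gives $\sum_{d\ne c}e^{-\lambda(p_d-1)}\le q-2+e^{-\lambda a}$. For $q\ge4$ it follows that $F_\lambda(p)_c\ge1+m^*_q>1+m$. For $q=3$ we use instead the point with $p_c=1-a$ and both other coordinates equal to $1+a/2$. It lies in $K(\nu)$ by Lemma 5, and it has $F_\lambda(p)_c=1+m_3^*>1+m$.

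*Sets $S=[q]\setminus\{c\}$.* Let $\pi=(\pi_1,\dots,\pi_{q-1})$ be an ordering of $S$. Select $c$ from every list which contains it, and from any other list select the member that comes last in $\pi$. This gives a point $p^\pi\in K(\nu)$ with $p^\pi_c\ge1+m$. For uniformly random $\pi$, let
$$y_j=\mathbb E\,p^\pi_{\pi_j}=q\sum_{A\not\ni c}\nu(A)\binom{j-1}{|A|-1}\Big/\binom{q-1}{|A|}.$$
The sequence $(y_j)$ is convex, because each binomial coefficient is convex in $j$. Moreover $y_1\le1-a$ and $\sum_jy_j\le q-1-m$.

We compare it with the non-decreasing arithmetic progression $z_j=1-\frac m{q-1}+\rho s_j$, which has $z_1=1-a$ and $\sum_jz_j=q-1-m$. The sequence $y_j-z_j$ is convex and starts at a non-positive value, so once it is positive it stays positive. Its total is non-positive, and therefore so are all its partial sums. By Jensen's inequality and Lemma 7,
$$\mathbb E\sum_{d\ne c}e^{-\lambda p^\pi_d}\ge\sum_je^{-\lambda y_j}\ge\sum_je^{-\lambda z_j}.$$
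Some ordering $\pi$ thus satisfies
$$\frac q{F_\lambda(p^\pi)_c}\ge1+e^{\lambda(1+m)}\sum_je^{-\lambda z_j}=\frac q{1-a_q^*},$$
and then $F_\lambda(p^\pi)(S)\ge q-1+a^*_q>q-1+a$. □

**Lemma 11.** *We have $\lambda_q<1$ for every $q\ge3$, and $\lambda_q<0.99$ for $q\ge1000$. In particular, $\sup_q\lambda_q<1$.*

*Proof.* In each case it suffices to satisfy both inequalities of Definition 9 strictly, since they then hold for a slightly smaller $\lambda$.

First take $\lambda=1$ and $m=a+\kappa a^2$, with $\kappa>0$ fixed and $a\to0$. Taylor expansion gives $m^*_q=a+\kappa_qa^2+O(a^3)$, where $\kappa_3=\frac14$ and $\kappa_q=\frac{q-2}{2q}$ for $q\ge4$. It also gives
$$a^*_q=m+\frac{(q-1)\rho^2}{6(q-2)}-\frac{(q-2)m^2}{2(q-1)}+O(a^3)=a+\Big(\kappa-\frac{q-2}{3(q-1)}\Big)a^2+O(a^3).$$
We have $\frac{q-2}{3(q-1)}<\kappa_q$ for every $q\ge3$. Any $\kappa$ strictly between these two numbers works when $a$ is small.

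Now let $q\ge1000$, and take $\lambda=0.99$, $a=0.3$ and $m=0.3456$. Since $e^{0.297}>1.3458$ and $2\cosh0.297<2.089$, we have $1+m^*_q>1.3458/1.000089>1+m$. Next, $\lambda\rho>0.29665$, so
$$\frac1{q-1}\sum_je^{\lambda\rho s_j}\ge1+\frac{(\lambda\rho)^2}6>1.01466 .$$
We also have $e^{\lambda m}>1.40796$ and $1.40796\cdot1.01466>\frac{10}7$, while $e^{\lambda m/(q-1)}>1+\frac{0.3}{q-1}$. The denominator in $a_q^*$ therefore exceeds $1+\frac{10}7(q-0.7)=\frac{10}7q$, and so $a^*_q>0.3$. □

## 3.2 Persistence on Expanders

Fix $q$, $\lambda>\lambda_q$, $k$ and a trap $h$ at $\lambda$. Consider a bounding process with block size $k$ on a $\Delta$-regular graph, with $B=1-\lambda q/\Delta$. We condition on $\mathcal F_0$, so that the schedule is fixed. Let $\operatorname{last}(t,v)$ be the latest time $s\le t$ with $v\in V_s$, or $0$ if there is none.

Two list laws are attached to a vertex $v$ at time $t$. The first is the empirical law of the neighbouring lists,
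$$\nu_{t,v}=\frac1\Delta\sum_{w\in N(v)}\langle L_t(w)\rangle .$$
The second is the law $\pi_{t,v}$ from which the current list of $v$ was drawn. If $s=\operatorname{last}(t,v)\ge1$, this is the law of $L_s(v)$ given $\mathcal F_{s-1}$. Otherwise it is $\langle[q]\rangle$.

Let $U_t$ be the set of vertices for which $\pi_{t,v}^+\ge h$ fails. These are the vertices which have escaped the trap, and $U_0=\emptyset$. Given $\eta>0$, call $v$ *deficient at time $t$* if $\nu^+_{t,v}\ge h-2q\eta$ fails.

**Lemma 12.** *There is $\eta>0$, depending only on $q$, $\lambda$ and $h$, such that the following hold for all large $\Delta$.*

1. *If $v\in U_t$, then $v$ is deficient at time $\operatorname{last}(t,v)-1$.*
2. *If coupling is detected at time $t$, then every vertex is deficient at time $t$.*

*Proof.* The function $\nu\mapsto\min_S\big(\max_{p\in K(\nu)}F_\lambda(p)(S)-h(S)\big)$ is continuous, and it is positive on the compact set $\{\nu^+\ge h\}$. For small $\eta$, it is therefore at least some $\epsilon>0$ on $\{\nu^+\ge h-2q\eta\}$. We also take $\eta$ small enough that $h(\{c\})-2q\eta>1$ for all $c$. This proves the second statement, because singleton lists give $\sum_c\nu^+_{t,v}(\{c\})=q$.

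For the first statement, suppose that $v\in V_s$ is not deficient at time $s-1$, and fix $S$. Choose $p\in K(\nu_{s-1,v})$ with $F_\lambda(p)(S)\ge h(S)+\epsilon$. Round the corresponding selection separately among the neighbours holding each list. This gives $x\in L_{s-1}$ with $|n_c(x,v)-\Delta p_c/q|\le2^q$ for all $c$.

Given $\mathcal F_{s-1}$, the law of $\phi_s(x)(v)$ is an average of the conditional distributions at $v$ under colourings which differ from $x$ at no more than $k$ vertices. Since $B\to1$ and $B^\Delta\to e^{-\lambda q}$, this law is $F_\lambda(p)/q+o(1)$ as $\Delta\to\infty$, uniformly in $p$. Finally, $\phi_s(x)(v)\in L_s(v)$, so $\pi^+_{s,v}(S)\ge F_\lambda(p)(S)-o(1)\ge h(S)$. □

Call $v$ *noisy at time $t$* if some set $S$ satisfies
$$\sum_{w\in N(v)}\Big(\tfrac1q\pi^+_{t,w}(S)-\mathbb 1[L_t(w)\cap S\ne\emptyset]\Big)\ge\eta\Delta. \tag{1}$$
If $v$ is not noisy and has fewer than $\eta\Delta$ neighbours in $U_t$, then $\nu^+_{t,v}\ge(1-\eta)h-q\eta\ge h-2q\eta$. Hence

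$$\text{a vertex deficient at time }t\text{ is noisy at time }t\text{ or has at least }\eta\Delta\text{ neighbours in }U_t. \tag{2}$$

Noise will occur at some vertices, since $\Delta$ is fixed while $n$ grows. We must show that no schedule can accumulate it. In the spirit of Toom's stability argument [17], we trace an escape backwards in time to a large collection of noisy vertices.

*Proof of Theorem 1.* The bounds on $\lambda_q$ are Lemma 11. Let $r=\lfloor n/\Delta\rfloor$, so that $r\ge k$ and $r\ge n/(2\Delta)$. Splitting the indicator of a set $W$ into its constant part and the remainder gives
$$\sum_{v\in V}|N(v)\cap W|^2\le\frac{\Delta^2|W|^2}n+4\Delta|W|\le8\Delta|W|\qquad\text{whenever }|W|\le4r. \tag{3}$$

*Constructing a witness.* Suppose that coupling is detected by time $T$. Let $t^*\in[1,T]$ be the first time at which either $|U_t|\ge r$ or coupling is detected. We build a set $W$, and give each $v\in W$ a time $t_v$ at which it is deficient.

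The set starts with $r$ *roots*. If $|U_{t^*}|\ge r$, we choose them in $U_{t^*}$ and put $t_v=\operatorname{last}(t^*,v)-1$. Otherwise we choose them arbitrarily and put $t_v=t^*$. In both cases $|U_s|<r$ for every $s$ up to the largest time given to a root.

We then repeat the following step exactly $r$ times. Take an unprocessed $v\in W$ with $t_v$ as large as possible, and process it as follows.

- If $v$ is noisy at time $t_v$, *mark* it with a set $S_v$ satisfying (1).
- Otherwise, add to $W$ every neighbour $w\in U_{t_v}\setminus W$. Its *parent* is $v$, and its time is $t_w=\operatorname{last}(t_v,w)-1$.

Lemma 12 shows that every vertex of $W$ is deficient at its time. The times of the processed vertices are non-increasing. Let $s$ be the last of them.

Consider a vertex $w\in W$ which is neither a root nor processed. It has $t_w\le s$. It was added because $w\in U_{s'}$ for some $s'\ge s$ with $\operatorname{last}(s',w)=t_w+1$. If $t_w<s$, then $w$ is not updated during $(s,s']$, so $w\in U_s$. If $t_w=s$, then $w\in V_{s+1}$. There are thus at most $r+k$ such vertices, and $|W|\le3r+k\le4r$.

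By (2), every processed vertex which is not marked has at least $\eta\Delta$ neighbours in $W$. By (3), there are at most $32r/(\eta^2\Delta)$ of these, which is at most $r/2$ for large $\Delta$. The set $R$ of marked vertices therefore satisfies $r/2\le|R|\le r$.

*Counting witnesses.* Record $t^*$, the way the roots were chosen, the set $W$, the parents and the marks. Because the schedule is fixed, this record determines every time $t_v$. There are at most $(en/4r)^{4r}\le(2\Delta)^{4r}$ choices of $W$, so the number of possible records is at most
$$2T\big(2\Delta\cdot(\Delta+1)\cdot2^q\big)^{4r}. \tag{4}$$

*The probability of a witness.* Fix a record. If it occurs, then
$$\sum_{v\in R}\sum_{w\in N(v)}\Big(\tfrac1q\pi^+_{t_v,w}(S_v)-\mathbb 1[L_{t_v}(w)\cap S_v\ne\emptyset]\Big)\ge\eta\Delta|R| .$$
Group the terms according to the deterministic time $u=\operatorname{last}(t_v,w)$. Those with $u=0$ vanish. For $u\ge1$, the sum of the group is $\mathcal F_u$-measurable and has mean zero given $\mathcal F_{u-1}$. Its absolute value is at most $\sum_{w\in V_u}j(u,w)$, where $j(u,w)$ counts the vertices $v\in R\cap N(w)$ with $\operatorname{last}(t_v,w)=u$. By the Cauchy–Schwarz inequality and (3),
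$$\sum_{u\ge1}\Big(\sum_{w\in V_u}j(u,w)\Big)^2\le k\sum_w\sum_{u\ge1}j(u,w)^2\le k\sum_w|N(w)\cap R|^2\le8k\Delta|R| .$$
Azuma's inequality bounds the probability of the record by $\exp(-\eta^2\Delta|R|/(16k))\le\exp(-\eta^2\Delta r/(32k))$.

For large $\Delta$, the product of this bound with (4) is at most $T\exp(-\eta^2\Delta r/(64k))$. Since $\Delta r\ge n/2$, the theorem holds with $c_0=\eta^2/(128k)$. □

In particular, a sampler which repeats independent runs of length $T$ until one detects coupling, as in [5], makes at least $e^{c_0n}$ updates in expectation, whatever the value of $T$.

# 4 Perfect Sampling Close to the Barrier

We now prove Theorem 2. In Section 4.1 we construct sequences of list laws whose cores shrink towards $\mathbf 1$. In Section 4.2 we add two further types of update, which remove the last uncertainty and control atypical neighbourhoods. Section 4.3 analyses the resulting chain.

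## 4.1 Descents

Let $\upsilon_\delta$ be the list law which gives a uniformly random pair of distinct colours with probability $\delta$, and a uniformly random singleton otherwise.

**Definition 13.** A *descent to $\delta$ at $\lambda$* is a sequence of list laws $\nu_0=\langle[q]\rangle,\nu_1,\dots,\nu_\ell=\upsilon_\delta$ whose cores satisfy $K_{i+1}\subseteq K_i$ and $F_\lambda(K_i)\subseteq\operatorname{int}K_{i+1}$ for $i<\ell$. We say that $\lambda$ *admits descents* if these exist for arbitrarily small $\delta>0$.

Write $\nu\to_\lambda\nu'$ if $F_\lambda(K(\nu))\subseteq K(\nu')\subseteq K(\nu)$.

**Lemma 14.** *Let $(\nu^{(s)})_{0\le s\le1}$ be a continuous path of list laws with decreasing cores, ending at $\upsilon_\delta$ with $\delta>0$. Suppose that $\nu^{(s)}\to_{\lambda'}\nu^{(s)}$ for all $s$, and that finitely many steps $\to_{\lambda'}$ lead from $\langle[q]\rangle$ to $\nu^{(0)}$. Then there is a descent to $\delta$ at every $\lambda\in(0,\lambda')$.*

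*Proof.* Every core involved contains $K(\upsilon_\delta)$, and so has $\mathbf 1$ in its interior. By Lemma 6, all the images under $F_\lambda$ land in the corresponding interiors. Along the path, the margins $(\nu^{(s)})^+(S)-\max_{p\in K(\nu^{(s)})}F_\lambda(p)(S)$ are positive and continuous, hence bounded away from zero. A sufficiently fine subdivision of the path completes the descent. □

### 4.1.1 Three Colours

For three colours, the estimates of Lemma 10 are exact.

**Lemma 15.** *If $q=3$, then every $\lambda\in(0,\lambda_3)$ admits descents.*

*Proof.* For $(a,m)\in\mathcal R$, consider the colour-symmetric law whose lists have sizes $1,2,3$ with probabilities $1-a$, $2a-m$, $m-a$. It has $\nu^+=h_{a,m}$, so its core is
$$X_{a,m}=\{p\in H:1-a\le p_c\le1+m\text{ for all }c\}.$$
Fix $\lambda'\in(\lambda,\lambda_3)$, and evaluate $m_3^*$ and $a_3^*$ at $\lambda'$. For $p\in X_{a,m}$,
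$$1+2e^{-3\lambda'a/2}\le\frac3{F_{\lambda'}(p)_c}=1+e^{\lambda'p_c}\sum_{d\ne c}e^{-\lambda'p_d}\le1+e^{\lambda'(m+a)}+e^{\lambda'(2m-a)} .$$
The lower bound follows from Jensen's inequality and $p_c\ge1-a$. The upper bound follows from $p_c\le1+m$ and Lemma 7 with $y=(1-a,1+a-m)$. Together they say that $1-a_3^*\le F_{\lambda'}(p)_c\le1+m^*_3$.

We follow the path $m(a)=\max(a,m_3^*)$ as $a$ decreases from $1$. It stays in $\mathcal R$ and has decreasing cores, because $m_3^*$ vanishes at $a=0$ and has derivative between $0$ and $9/8$.

We claim that $a_3^*\le a$ on this path. Where $m(a)=m_3^*$, this follows from $\lambda'<\lambda_3$. Where $m(a)=a$, put $t=\lambda'a<1$. Comparing Taylor coefficients gives $1+e^t+e^{2t}\le3/(1-t)$, and so $a_3^*\le t\le a$.

Thus $F_{\lambda'}$ maps each $X_{a,m(a)}$ into itself. It also maps $\Sigma=X_{1,2}$ into $X_{1,m(1)}$. For small $a$ we have $m(a)=a$, because $\lambda'<1$, and the law is then $\upsilon_a$. Lemma 14 applies. □

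### 4.1.2 Any Number of Colours

Let $f$ be the probability generating function of a bounded positive integer. Draw that many independent uniform colours, form the list of those which appear, and let $K_f$ be the core of this list law. The law has $\nu^+(S)=q\big(1-f(1-|S|/q)\big)$, so $K_f$ shrinks as $f$ increases. In the rest of this section, $y\in(0,1)$ and $z=1-y$.

**Lemma 16.** *If two such generating functions satisfy*
$$\frac{1-\tilde f(y)}{\tilde f(y)}\ \ge\ \frac1y\,e^{\lambda(1-f(z))/y}\int_0^ze^{-\lambda f'(u)}\,du\qquad\text{for all }y, \tag{5}$$
*then $F_\lambda(K_f)\subseteq K_{\tilde f}$ for every $q$.*

*Proof.* Let $p\in K_f$ and $|S|=zq$. Any $j$ coordinates of $p$ sum to at least $qf(j/q)$. Apply Lemma 7 to the sorted coordinates in $S$ and the numbers $q\big(f(\frac jq)-f(\frac{j-1}q)\big)$. With Jensen's inequality, this gives
$$\sum_{c\in S}e^{-\lambda p_c}\le q\int_0^ze^{-\lambda f'(u)}du .$$
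The coordinates outside $S$ have mean at most $(1-f(z))/y$, so $\sum_{c\notin S}e^{-\lambda p_c}\ge qy\,e^{-\lambda(1-f(z))/y}$. The ratio of the two sums is at most the right side of (5). Hence $F_\lambda(p)(S)\le q(1-\tilde f(y))$, and Lemma 5 finishes the proof. □

We first reduce long lists to lists of size at most three.

**Lemma 17.** *For $\lambda=0.98$ and $j\ge3$, inequality (5) holds with $f(y)=y^{j+1}$ and $\tilde f(y)=y^j$.*

*Proof.* The integral is at most $z$, so it suffices to show that
$$\sum_{i=0}^{j-1}y^{-i}\ge\exp\Big(\lambda\sum_{i=0}^jz^i\Big).$$
Increasing $j$ by one multiplies the left side by at least $1/y\ge e^z$, and the right side by at most $e^z$. We may therefore take $j=3$.

With $\omega=e^{\mathrm i\pi/6}/\sqrt3$, the left side is then $3(1-\omega z)(1-\bar\omega z)/(1-z)^2$. Its logarithm is $\log3+\sum_{i\ge1}(2-2\operatorname{Re}\omega^i)z^i/i$. All these coefficients are positive, so the logarithm is at least
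$$\log3+z+\tfrac56z^2+\tfrac23z^3+\tfrac12z^4=(1+z+z^2+z^3)+(\log3-1)-\tfrac16z^2(1-z)(1+3z).$$
Here $\log3-1>0.09$. The subtracted term is less than $0.1$, because $z^2(1-z)\le\frac4{27}$. The expression is therefore at least $0.98(1+z+z^2+z^3)$. □

For short lists we need a sharper bound on the integral.

**Lemma 18.** *Let $Y$ be a bounded random variable whose density is non-increasing on an interval and zero elsewhere. Then $\log\mathbb Ee^{-\lambda Y}\le-\lambda\mathbb EY+\frac12\lambda^2\operatorname{Var}Y$ for $\lambda\ge0$.*

*Proof.* Shift the interval to start at $0$. By Khinchine's theorem [8, Section V.9], a variable with a non-increasing density on $[0,\infty)$ is distributed as the product of a uniform variable on $[0,1]$ and an independent non-negative variable. If the latter has moments $w_i$, then the third central moment of $Y$ is $(w_3-2w_1w_2+w_1^3)/4$. This is non-negative, since $w_3+w_1^3\ge2w_1\sqrt{w_1w_3}\ge2w_1w_2$.

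Tilting the law of $Y$ by $e^{-\lambda Y}$ keeps its density non-increasing. The third derivative of $\log\mathbb Ee^{-\lambda Y}$ is minus the third central moment of the tilted law, so it is non-positive for $\lambda\ge0$. Taylor's theorem gives the result. □

For $(a,m)\in\mathcal R$, put $b=m-a$ and $g(y)=a+by=za+ym$, and let
$$f_{a,m}(y)=y\big(1-zg(y)\big)=(1-a)y+(a-b)y^2+by^3 .$$

**Lemma 19.** *Let $\lambda=0.98$. Inequality (5) holds with $f=\tilde f=f_{a,m}$ in each of the following cases:*

1. *$a=1$ and $e^\lambda-1\le m\le2$;*
2. *$0<a\le1$ and $m=\max(a,e^{\lambda a}-1)$.*

*Proof.* In both cases $(a,m)\in\mathcal R$, and
$$\log(1+m)\ge\lambda a,\qquad b\le a^2,\qquad m^2-b\ge b(1+m). \tag{6}$$
The second inequality uses $e^a\le1+a+a^2$ on $[0,1]$. The third is equivalent to $a\ge2m/(2+m)$. This is clear when $a=1$ or $m=a$, and otherwise it reads $a\ge2\tanh(\lambda a/2)$.

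For a uniform point of $[0,z]$, the value of $f'$ has mean $f(z)/z=1-yg(z)$ and variance
$$\sigma^2(z)=\tfrac13(a-b)^2z^2+(a-b)bz^3+\tfrac45b^2z^4 .$$
Its density is non-increasing, because $f'$ is convex and strictly increasing. Also $1-f(y)=z(1+yg(y))$, and likewise $1-f(z)=y(1+zg(z))$. By Lemma 18, inequality (5) therefore follows from
$$\log\frac{1+yg(y)}{1-zg(y)}\ge\lambda a+\lambda bz+\tfrac12\lambda^2\sigma^2(z). \tag{7}$$

Put $u=z(m-b/g(y))$, $\alpha=m-b/a$ and $\gamma=\alpha/(1+m)$. Then $0\le\alpha z\le u$ by (6), and $1-u=m(1-zg(y))/g(y)>0$. The left side of (7) equals
$$\log\frac{1+m-u}{1-u}=\log(1+m)+\sum_{i\ge1}\frac{u^i}i\big(1-(1+m)^{-i}\big).$$
For $i\ge2$ we use $u\ge\alpha z$. For $i=1$ we use the convexity bound $1/g(y)\le y/m+z/a$, which together with (6) gives
$$\frac{um}{1+m}\ge\frac{m^2-b}{1+m}\,yz+(\alpha-\gamma)z^2\ge\lambda bz+(\alpha-\gamma-\lambda b)z^2 .$$
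It therefore suffices to prove that
$$(\alpha-\gamma-\lambda b)z^2+\sum_{i\ge2}\frac{\alpha^i-\gamma^i}i\,z^i\ge\tfrac12\lambda^2\sigma^2(z). \tag{8}$$

*Suppose $a=1$.* Then $\alpha=1$, $0.6\le b\le1$ and $\gamma=1/(2+b)\le0.39$. The left side of (8) is at least $(1-b)z^2+0.31z^3+0.24z^4$. The right side is at most $\frac16(1-b)^2z^2+0.125z^3+0.4z^4$, which is smaller because $z^4\le z^3$.

*Suppose $m=a$.* Then $b=0$ and $\alpha-\gamma=a^2/(1+a)\ge a^2/2$, while $\sigma^2(z)=a^2z^2/3$. So (8) holds.

*Suppose $m=e^t-1\ge a$, where $t=\lambda a\le1$.* We have $\sigma^2(z)\le z^2\sigma^2(1)$ and $\sigma^2(1)=\frac1{12}(a+m)^2+\frac1{20}b^2$. So it is enough to show that
$$(\alpha-\gamma-\lambda b)+\frac{\alpha^2-\gamma^2}2\ \ge\ \frac{(t+\lambda m)^2}{24}+\frac{(\lambda b)^2}{40}. \tag{9}$$
The following two functions have non-negative Taylor coefficients, and hence
$$\alpha-\gamma=e^t-1-\lambda\,\frac{2\cosh t-2}t\ge t\big(0.02+0.5t+0.085t^2+\tfrac1{24}t^3\big),$$
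$$\frac{\alpha+\gamma}2=\frac{e^t+1}2-\lambda\,\frac{\sinh t}t\ge0.02+0.5t+0.085t^2+\tfrac1{12}t^3 .$$
Multiplying these bounds gives
$$\tfrac12(\alpha^2-\gamma^2)\ge0.0004t+0.02t^2+0.253t^3+0.087t^4+0.069t^5 .$$
Since $2\cosh t-2-t^2\le0.0862t^4$ on $[0,1]$, we also have
$$\alpha-\gamma-\lambda b=0.02(m+t)-\lambda\,\frac{2\cosh t-2-t^2}t\ge0.04t+0.01t^2-0.082t^3 .$$
On the other side, $\lambda m\le0.98t+0.49t^2+0.214t^3$ and $0\le\lambda b=\lambda m-t\le0.704t^2$. The right side of (9) is therefore at most $0.1634t^2+0.081t^3+0.069t^4$.

Combining these estimates, the left side of (9) exceeds the right side by at least $t$ times
$$0.0404-0.1334t+0.09t^2+0.018t^3+0.069t^4 .$$
This polynomial is convex for $t\ge0$. Its tangent at $t=\frac12$ is $0.0004625+0.0046t$, so it is positive. □

**Corollary 20.** *For every $q\ge3$, every $\lambda\in(0,0.98)$ admits descents.*

*Proof.* The set $F_{0.98}(\Sigma)$ is a compact subset of $\operatorname{int}\Sigma$, so it lies in $K_{y^j}$ for some $j\ge3$. Lemmas 16 and 17 lead from there to $y^3=f_{1,2}$. Now decrease $m$ from $2$ to $e^{0.98}-1$, and then decrease $a$ along the curve in the second case of Lemma 19. Along this path $f_{a,m}$ increases, so the cores decrease. For small $a$ we have $m=a$, and the list law is $\upsilon_\delta$ with $\delta=a(1-1/q)$. Lemmas 14, 16 and 19 complete the proof. □

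## 4.2 Types of Updates

A descent makes the lists short in typical neighbourhoods, but it never makes all of them singletons. To finish, we need updates whose uncertainty is proportional to the uncertainty already present. We measure this by the *excess*
$$\operatorname{ex}(\nu)=\sum_A\nu(A)(|A|-1)=\frac1q\sum_c\max_{p\in K(\nu)}p_c-1 .$$
The second expression shows that the excess is monotone in the core.

Let $I_{cd}$ be the segment with endpoints $\pm\frac q2(\mathbf e_c-\mathbf e_d)$. By a *zonotope of weight $w$* we mean a set $p^*+\sum_{c<d}w_{cd}I_{cd}$, where $w_{cd}\ge0$ and $\sum w_{cd}=w$. We use two observations.

First, a zonotope $P\subseteq\Sigma$ of weight $w$ is the core of a law of excess $w$ on lists of size at most two. Indeed, give the pair $\{c,d\}$ mass $w_{cd}$, and give the singleton $\{c\}$ mass $\min_{p\in P}p_c/q$. We call this the *law of $P$*. For example, $K(\upsilon_\delta)=\mathbf 1+\delta Z$, where $Z=\binom q2^{-1}\sum_{c<d}I_{cd}$. The set $Z$ is a symmetric convex neighbourhood of $0$ in the space of vectors with sum zero.

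Second, if $c=\min A$, then $\Sigma_A$ lies in the zonotope
$$P_A=q\mathbf e_c+\sum_{d\in A\setminus\{c\}}[0,1]\,q(\mathbf e_d-\mathbf e_c),$$
with equality when $|A|\le2$. Hence $K(\nu)$ lies in the zonotope $P(\nu)=\sum_A\nu(A)P_A$, which has weight $\operatorname{ex}(\nu)$ and is Lipschitz in $\nu$. In particular, $K(\nu)$ has diameter $O(\operatorname{ex}(\nu))$.

Given a descent with cores $K_0,\dots,K_\ell$, let $\mathcal C_i$ be the set of list laws with core contained in $K_i$. For $i=\ell$ we require in addition that all lists have size at most two. These sets are compact, convex and decreasing, and $\mathcal C_i$ contains both $\nu_i$ and $\upsilon_0$. Given $\eta>0$, the *level* of $\nu$ is the largest $i$ such that $\nu$ is within $\|\cdot\|_1$-distance $\eta$ of $\mathcal C_i$.

**Lemma 21.** *Suppose that $\lambda<1$ admits descents, and let $\theta=(1+\lambda)/2$. There are a descent, constants $\eta,C>0$ and a map $\nu\mapsto\hat\nu$ on list laws such that:*

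1. *$F_\lambda(K(\nu))\subseteq K(\hat\nu)$;*
2. *if $i<\ell$ and $\nu$ has level at least $i$, then $\hat\nu\in\mathcal C_{i+1}$;*
3. *$\operatorname{ex}(\hat\nu)\le C\operatorname{ex}(\nu)$ always, and $\operatorname{ex}(\hat\nu)\le\theta\operatorname{ex}(\nu)$ if $\nu$ has level $\ell$.*

*Proof.* We use a descent to a small $\delta$, and take $\eta\le\delta^2$. Implied constants depend only on $q$ and $\lambda$. For each $\nu$, fix a point $p^0\in K(\nu)$.

*Level $\ell$.* Here $\nu$ is within $\delta^2$ of a law $\nu^*$ with $P(\nu^*)=K(\nu^*)\subseteq\mathbf 1+\delta Z$. Therefore $P(\nu)\subseteq\mathbf 1+(\delta+O(\delta^2))Z$ and $\operatorname{ex}(\nu)=O(\delta)$.

Write $F_\lambda(p)=\mathbf 1-\lambda(p-\mathbf 1)+\mathcal E(p)$. On $K(\nu)$, the error $\mathcal E$ has size $O(\delta^2)$ and Lipschitz constant $O(\delta)$. So for some $C_0=O(1)$,
$$F_\lambda(K(\nu))\subseteq\mathbf 1-\lambda(P(\nu)-\mathbf 1)+\mathcal E(p^0)+C_0\delta\operatorname{ex}(\nu)Z .$$
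The right side is a zonotope of weight $(\lambda+C_0\delta)\operatorname{ex}(\nu)$, and it lies in $\mathbf 1+(\lambda\delta+O(\delta^2))Z$. We fix $\delta$, and with it the descent, so that this weight is at most $\theta\operatorname{ex}(\nu)$ and the zonotope lies in $K_\ell$. We let $\hat\nu\in\mathcal C_\ell$ be its law.

*Level $i<\ell$.* The compact set $F_\lambda(K_i)$ lies in $\operatorname{int}K_{i+1}$. After decreasing $\eta$, there is thus an $\epsilon>0$ such that $F_\lambda(K(\nu))+\epsilon Z\subseteq K_{i+1}$ for all $i<\ell$ and all $\nu$ of level $i$. Since $F_\lambda$ is Lipschitz on $\Sigma$, there is $C_1=O(1)$ with
$$F_\lambda(K(\nu))\subseteq F_\lambda(p^0)+C_1\operatorname{ex}(\nu)Z .$$
If $C_1\operatorname{ex}(\nu)\le\epsilon$, let $\hat\nu$ be the law of this zonotope. It lies in $\mathcal C_{i+1}$ and has excess $C_1\operatorname{ex}(\nu)$. Otherwise let $\hat\nu=\nu_{i+1}$, whose excess is at most $q\le(qC_1/\epsilon)\operatorname{ex}(\nu)$.

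All three properties follow, because the sets $\mathcal C_i$ decrease. □

## 4.3 Structure of the Algorithm

Fix $\lambda<1$ admitting descents, and take the objects supplied by Lemma 21. Suppose that
$$D:=\frac{\lambda q}{\log(1/B)}\ge\Delta .$$
For lists $L$ and a vertex $v$, let
$$\nu_{L,v}=\frac1D\sum_{w\in N(v)}\langle L(w)\rangle+\Big(1-\frac{\deg v}D\Big)\upsilon_0 .$$
If $x\in L$, then the vector with coordinates $p_c=\frac qDn_c(x,v)+1-\frac{\deg v}D$ lies in $K(\nu_{L,v})$. The conditional distribution at $v$ is exactly $F_\lambda(p)/q$. By Lemma 21, it can therefore be written as
$$\sum_A\hat\nu_{L,v}(A)\,Q_{A,x}, \tag{10}$$
where each $Q_{A,x}$ is a probability distribution on $A$. We may choose these data to depend only on the lists and colours of the neighbours of $v$. They then form a finite table which does not depend on $G$.

> **Algorithm 1:** update$(L)$
>
> **Input:** lists $L$
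> **Output:** new lists $L'$ and a map $\phi$
>
> 1. Sample $v\in V$ and $\xi\in[0,1]$ uniformly and independently.
> 2. Sample a list $A$ from $\hat\nu_{L,v}$.
> 3. Set $L'(v)=A$, and $L'(w)=L(w)$ for $w\ne v$.
> 4. For $x\in L$, let $\phi(x)$ recolour $v$ with the $\xi$-quantile of $Q_{A,x}$. For $x\notin L$, use the $\xi$-quantile of the conditional distribution at $v$.

By (10), iterating Algorithm 1 gives a bounding process for the Glauber dynamics. Its lists form a time-homogeneous Markov chain. The map $\phi$ is only ever applied to colourings $x\in L$, and for these it can be stored and applied in constant time.

The analysis follows the local uniformity approach used for colourings in [7]. We first show that neighbourhoods become typical, and then prove contraction despite the rare exceptions.

### 4.3.1 Warm-Up

**Lemma 22.** *There are an integer $\tau_1$ and constants $C_2,c_2>0$, depending only on $q$ and $\lambda$, such that for any initial lists, any $v$ and any $t\ge\tau_1n$,*
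$$\mathbb P(\nu_{L_t,v}\text{ has level less than }\ell)\le\varepsilon(D):=C_2D^\ell e^{-c_2D}.$$

*Proof.* Let $\tau=\lceil8/\eta\rceil$. Let $\varepsilon_i$ be the supremum, over initial lists, vertices $v$ and times $t\ge i\tau n$, of the probability that $\nu_{L_t,v}$ has level less than $i$. Then $\varepsilon_0=0$.

Take $i<\ell$ and $t\ge(i+1)\tau n$. Call a neighbour $w$ of $v$ *fresh* if it is updated during $(t-\tau n,t]$. For fresh $w$, let $\pi_w$ be the law from which $L_t(w)$ was drawn. We consider three exceptional events.

1. At least $\eta D/4$ neighbours are not fresh. This has probability at most $2^\Delta e^{-\tau\eta D/4}\le e^{-D}$.
2. Some neighbour $w$ is updated at a time $s\in(t-\tau n,t]$ at which $\nu_{L_{s-1},w}$ has level less than $i$. The vertex chosen at time $s$ is independent of $L_{s-1}$, so this has probability at most $\tau D\varepsilon_i$.
3. $\big\|\sum_{w\text{ fresh}}(\langle L_t(w)\rangle-\pi_w)\big\|_1>\eta D/2$. Given the sequence of chosen vertices, each of the fewer than $2^q$ coordinates is a sum of at most $D$ martingale differences bounded by one. By Azuma's inequality, the probability is at most $2^{q+1}\exp(-\eta^2D/2^{2q+3})$.

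Suppose that none of these occurs. Then every $\pi_w$ lies in $\mathcal C_{i+1}$ by Lemma 21. In the definition of $\nu_{L_t,v}$, replace $\langle L_t(w)\rangle$ by $\pi_w$ for fresh $w$, and by $\upsilon_0$ for the other neighbours. This moves the law by at most $\eta$, and the result lies in $\mathcal C_{i+1}$ by convexity.

Hence $\varepsilon_{i+1}\le\tau D\varepsilon_i+O(e^{-c_2D})$ for some $c_2>0$. The lemma follows with $\tau_1=\ell\tau$. □

### 4.3.2 Coalescence

**Lemma 23.** *Let $\kappa=(1-\theta)/2$ and $W_t=\mathbb E\sum_v(|L_t(v)|-1)$. If $D$ is large enough in terms of $q$ and $\lambda$, then $W_t\le qn\,e^{\kappa(\tau_1-t/n)}$ for all $t$.*

*Proof.* Let $d_t$ be the vector with entries $|L_t(v)|-1$, and let $M$ be the adjacency matrix of $G$ divided by $D$. The row and column sums of $M$ are at most one, and $\operatorname{ex}(\nu_{L_t,v})=(Md_t)(v)$. Let $\mathcal B_{t,v}$ be the event that $\nu_{L_t,v}$ has level less than $\ell$. By Lemma 21,
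$$\mathbb E[d_{t+1}\mid L_t]\le\Big(I+\frac CnM\Big)d_t \tag{11}$$
coordinatewise, and
$$W_{t+1}\le\Big(1-\frac{2\kappa}n\Big)W_t+\frac Cn\sum_v\mathbb E\big[(Md_t)(v)\,\mathbb 1_{\mathcal B_{t,v}}\big]. \tag{12}$$

To bound the last sum, let $t\ge\tau_1n$ and condition on $L_s$, where $s=t-\tau_1n$. Fix an integer $r\ge1$, and divide the vertices into two classes.

At most $(D+1)^r\sum_ud_s(u)$ vertices are within distance $r$ of the support of $d_s$. Each of them contributes at most $q\,\varepsilon(D)$, by Lemma 22 and the Markov property.

For any other vertex $v$, iterating (11) gives
$$\mathbb E[(Md_t)(v)\mid L_s]\le\sum_{j\ge r}\frac{(C\tau_1)^j}{j!}(M^{j+1}d_s)(v),$$
because the terms with $j<r$ vanish.

The sum in (12) is therefore at most $\zeta W_s$, where
$$\zeta=q(D+1)^r\varepsilon(D)+\sum_{j\ge r}\frac{(C\tau_1)^j}{j!}.$$
Choose $r$, and then a lower bound on $D$, so that $C\zeta e^{\kappa\tau_1}\le\kappa$.

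The claimed bound on $W_t$ is trivial for $t\le\tau_1n$. If it holds up to some time $t\ge\tau_1n$, then (12) gives
$$W_{t+1}\le\Big(1-\frac{2\kappa}n+\frac\kappa n\Big)qn\,e^{\kappa(\tau_1-t/n)}\le qn\,e^{\kappa(\tau_1-(t+1)/n)} .$$
The lemma follows by induction. □

*Proof of Theorem 2.* By Lemma 15 or Corollary 20, some $\lambda'\in(\lambda,1)$ admits descents. If $B\ge1-\lambda q/\Delta$ and $\Delta$ is large, then $D=\lambda'q/\log(1/B)\ge\Delta$. We may therefore run Algorithm 1 with parameter $\lambda'$. By Lemma 23 and Markov's inequality, it detects coupling at time
$$T=\lceil\tau_1n+\kappa^{-1}n\log(2qn)\rceil$$
with probability at least $\frac12$.

We now apply coupling from the past [16]. Generate independent runs of length $T$, each starting from full lists, and let $\Phi_1,\Phi_2,\dots$ be their composite maps. Let $J$ be the first run which detects coupling at time $T$, and output the constant value of $\Phi_1\circ\dots\circ\Phi_J$.

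If $X\sim\mu_G$ is independent of the runs, then $\Phi_1\circ\dots\circ\Phi_j(X)$ has law $\mu_G$ for every $j$, and it equals the output whenever $j\ge J$. Letting $j\to\infty$ shows that the output has law $\mu_G$. Since $\mathbb EJ\le2$, the expected running time is $O(n\log n)$. □

# 5 Conclusion

For a fixed number of colours and large degree, the suggestion in [5] to exploit the randomness of the lists goes a long way. It gives a bounding chain for every $\lambda<0.98$, and that chain needs neither a special schedule nor a time-dependent rule. The further freedom allowed by general bounding processes cannot close the remaining gap. For three colours it does not move the threshold $\lambda_3$ at all, and for $q\ge1000$ the limit of the method lies between $0.98$ and $0.99$.

We have not determined the exact limit for $q\ge4$. Our traps ask for extra uncertainty only on single colours and their complements, and sets of intermediate size may give a stronger bound. Our proofs also rely on each colour appearing many times in a neighbourhood. They therefore do not cover the regime in which $q$ is proportional to $\Delta$, which includes proper colourings.

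Theorem 1 also shows what must change if coupling from the past is to reach the uniqueness threshold in our regime. An algorithm must leave Definition 3, for instance by recording correlations between the colours of different vertices, or by using moves other than heat-bath updates of bounded blocks. Whether the flip dynamics, as proposed in [5], avoids the barrier remains open.
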